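\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\gm}{\mathbin{\#}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\|#1\|_{\mathrm{av}}}

\title{Learning Local Curvature and Noise from Historical Trajectories in Zeroth-Order Federated Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
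\titlerunning{Learning Local Geometry in Zeroth-Order Federated Optimization}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order federated methods can adapt their sampling directions to the trajectory seen so far. For the method of Cai et al., the proven rate after $T$ two-point queries is $O(\sqrt{nL(\sigma_l^2+\sigma_g^2)\Delta/T})$, and adaptation only worsens the bound. Under the same assumptions we give a method with rate $O(\Psi\sqrt{\Delta/T})$. The quantity $\Psi$ is at most the cost of the best Gaussian sampling rule, even if that rule is chosen separately in each small neighborhood with full knowledge of the problem. It is $O(\sqrt{nL}\,\sigma_l)$ at worst, can be independent of the dimension, and does not involve the client heterogeneity. The method is given neither the curvature nor the noise covariance. Both may vary with the position, the Hessian may be indefinite and discontinuous, and the noise needs only two moments. A lower bound shows that, on a broad family of problem classes, knowing the geometry in advance saves at most logarithmic factors. The guarantee holds once the number of rounds exceeds a polynomial, of high degree, in the problem parameters.
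\end{abstract}

\section{Introduction}
We study the federated problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n} f(x)=\frac1N\sum_{i=1}^N f^i(x),\qquad f^i(x)=\E_{\xi\sim\mathcal D_i}[F(x;\xi)],
\end{equation}
in which client $i$ holds the distribution $\mathcal D_i$ and can evaluate $F$ but not differentiate it. A \emph{query} draws a fresh sample $\xi$ and returns $F(\cdot;\xi)$ at two chosen points. In each of $R$ rounds the server draws $M$ clients uniformly with replacement, and each of them answers up to $K$ queries.

Cai et al.~\cite{cai} proposed ZOFedHT, which samples directions with covariance $(1-\alpha)I+\alpha QQ^\top$, where $Q$ spans the latest server updates. Let $L$ be the smoothness constant, $\sigma_l$ the noise level, $\sigma_g$ the heterogeneity, $\Delta$ the initial gap and $\mu$ the finite-difference radius. For $K\le n$ and large $R$, their main theorem bounds the mean squared gradient by
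\begin{equation}\label{eq:source}
\frac{192}{1-\alpha}\sqrt{\frac{(n+4)L(\sigma_l^2+\sigma_g^2)\Delta}{RKM}}+\frac{8\mu^2L^2(n+6)^3}{(1-\alpha)^2}.
\end{equation}
This is smallest at $\alpha=0$, where the trajectory is ignored. The authors note this and leave open an analysis that exploits curvature. Other work replaces $nL$ by a Hessian trace for isotropic directions~\cite{yue,mezo,decomfl,akiyama}, or by a whitened trace under the hypothesis that a learned matrix approximates the Hessian well~\cite{hiso}.

We prove that a good sampling rule can be learned along the trajectory, with no assumption beyond those of~\cite{cai}. Our main result, Theorem~\ref{thm:main}, replaces \eqref{eq:source} by
\[
7\,\Psi_\rho\sqrt{\frac{\Delta}{RKM}} .
\]
The quantity $\Psi_\rho$ couples the noise covariance at a point with the Hessians within a distance $\rho$ of that point, for any chosen $\rho\in(0,1]$. The result has four features.
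\begin{itemize}
\item \emph{The geometry is learned.} One scalar is tuned, and even this can be avoided at the cost of a factor $\sqrt{\log R}$.
\item \emph{The bound is local.} It can be smaller by a factor $\sqrt n$ than the corresponding bound for the best fixed sampling rule.
\item \emph{No matrix has to dominate the Hessians.} Only convex combinations of nearby Hessians count, and only those that are nearly positive semidefinite.
\item \emph{Heterogeneity leaves the rate,} and the restriction $K\le n$ is removed.
\end{itemize}
Theorem~\ref{thm:lower} complements this with a lower bound in the same regime. The price of the improvement is a much larger threshold on $R$ than in~\cite{cai}, and the use of dense $n\times n$ matrices. The result concerns the attainable rate, and we report no experiments.

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Inner products of matrices and projections $\Pi$ refer to the Frobenius norm. We put $y_+=\max\{y,0\}$, and $[y]_\beta$ is $y$ clipped to $[-\beta,\beta]$. The Huber function is $\mathsf h_\beta(y)=\int_0^y[z]_\beta\,dz$. The geometric mean of $H,G\succ0$ is
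\[
H\gm G=H^{1/2}(H^{-1/2}GH^{-1/2})^{1/2}H^{1/2}.
\]

\section{Sampling with Paired Directions}
\subsection{Preliminaries on two-point estimators}
A function is $L$-smooth if its gradient is $L$-Lipschitz. If $F(\cdot;\xi)$ is $L$-smooth, one query yields a finite difference
\[
D(x,v;\xi)=\frac{F(x+\mu v;\xi)-F(x-\mu v;\xi)}{2\mu}
\]
that satisfies
\begin{equation}\label{eq:fd}
|D(x,v;\xi)-\ip{\nabla F(x;\xi)}{v}|\le L\mu\|v\|^2/2 .
\end{equation}
We probe along $v$ and move along a second vector $w$.

\begin{definition}[Sampling law]
A sampling law is a centered Gaussian distribution of $(v,w)\in\R^{2n}$. We identify it with its covariance, which must lie in
\[
\cZ=\left\{Z=\begin{pmatrix}C&A^\top\\ A&P\end{pmatrix}\succeq0:\ A+A^\top=2I\right\}.
\]
We put $\cZ_\Lambda=\{Z\in\cZ:\Tr[Z]\le\Lambda\}$. The isotropic law has $C=A=P=I$.
\end{definition}

For a vector $a$, the estimator $\ip avw$ has mean $Aa$, and $\ip a{Aa}=\|a\|^2$. Hence all laws give the same descent to first order. They differ in the second-order term, which is of order $\Tr[CG]\Tr[PH]$ when the noise covariance is $G$ and the curvature is $H\succ0$. We call the square root of this product the \emph{cost} of the law. The next lemma is a dual form of the extremal characterization of the geometric mean~\cite{ando}.

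\begin{lemma}[Known matrices]\label{lem:known}
For $H,G\succ0$,
\[
\min_{Z\in\cZ}\Tr[CG]\Tr[PH]=\Tr[H\gm G]^2,
\]
and some minimizer has $\Tr[CG]=\Tr[PH]$. In particular, $\Tr[H\gm G]$ is nondecreasing in both arguments.
\end{lemma}

\subsection{Local choice of the covariance matrix}
In problem \eqref{eq:problem} there is no single pair $(H,G)$. For a uniform client $i$ and $\xi\sim\mathcal D_i$, define the noise and its covariance by
\[
\zeta(x)=\nabla F(x;\xi)-\nabla f^i(x),\qquad \Sigma(x)=\E[\zeta(x)\zeta(x)^\top].
\]
Suppose that $f$ is $L$-smooth and bounded below, and that $\Tr[\Sigma(x)]\le\sigma_l^2$. The Hessian of $f$ exists almost everywhere. Let $\cH_\rho(x)$ be the closed convex hull of the Hessians at points within distance $\rho$ of $x$.

\begin{definition}[Local cost]\label{def:psi}
For $\rho\in(0,1]$,
\[
\Psi_\rho=\sup\bigl\{\Tr[(H+2\rho I)\gm(\Sigma(x)+\rho I)]:\ x\in\R^n,\ H\in\cH_\rho(x),\ H\succeq-\rho I\bigr\}.
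\]
\end{definition}

The set is nonempty. Indeed, mollify $f$ at radius $\rho$ to obtain $\tilde f$, and take the Hessian of $\tilde f$ at a minimizer of $\tilde f+\rho\|\cdot\|^2/2$. By Lemma~\ref{lem:known}, $\Psi_\rho$ is at least $n\rho$ and is nondecreasing in $\rho$. Moreover, for \emph{every} assignment $x\mapsto Z(x)$ of laws to points,
\begin{equation}\label{eq:oracle}
\Psi_\rho^2\le\sup_{x}\sup_{H\in\cH_\rho(x)}\Tr[C(x)(\Sigma(x)+\rho I)]\,\Tr[P(x)(H+2\rho I)].
\end{equation}
Definition~\ref{def:psi} treats each $H$ separately. Nevertheless, one law serves all of $\cH_\rho(x)$, including its indefinite members.

\begin{lemma}[One law per neighborhood]\label{lem:local}
Let $\Lambda=3n+(nL+\sigma_l^2)/\rho$. Then $2\Psi_\rho\le\rho\Lambda$, and for every $x$ there is $Z\in\cZ_\Lambda$ with
\[
\Tr[C\Sigma(x)]+\Tr[PH]\le2\Psi_\rho\qquad\text{for all }H\in\cH_\rho(x).
\]
\end{lemma}

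The left side is linear in $Z$ and the set $\cZ_\Lambda$ is convex. This lets us track a good law by online convex optimization.

\section{The Proposed Method}
We call the method ZOFedLG, for zeroth-order federated optimization with learned geometry.

\subsection{Implementation}
The inputs include a resolution $\rho\in(0,1]$ and a scalar $\Phi>0$, which is a guess for $\Psi_\rho$. Take $\Lambda$ from Lemma~\ref{lem:local}, put $\theta=R^{-1/32}$, and set
\begin{equation}\label{eq:params}
\tau=\lceil\theta^{-20}\rceil,\quad \beta=\theta^{-6},\quad \delta=\theta^{9},\quad 0<\mu\le\theta^{10},\quad \eta=\frac1\Phi\sqrt{\frac{\Delta KM}{R}} .
\end{equation}
There are $E=\lfloor R/(4\tau)\rfloor$ epochs of $4\tau$ rounds. Epoch $e$ performs the descent steps $t\in\mathcal I_e=\{e\tau,\dots,e\tau+\tau-1\}$, so there are $S=E\tau$ steps in all. Let $\cB$ be the set of symmetric matrices of Frobenius norm at most $nL+3\Lambda^2\sigma_l^2$, and let $\cB_+$ be its positive semidefinite part.

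In Algorithm~\ref{alg}, every query uses a fresh sample $\xi$ from its client $i$, and fresh independent vectors $u,u'\sim\cN(0,I)$ and $(v,w)\sim\cN(0,Z)$. Outside the descent steps we use only one query per round, to a uniform client. The symbol $\avg$ denotes the mean over $\tau$ such rounds.

\begin{algorithm}[t]
\caption{ZOFedLG}\label{alg}
\begin{algorithmic}[1]
\State $Z\gets$ the isotropic law
\For{$e=0,\dots,E-1$}
\State $\bar x\gets x_{e\tau}$
\State $c^j\gets\avg\bigl(N\,\I\{i=j\}\,D(\bar x,u;\xi)\,u\bigr)$ for all $j$;\quad $\bar c\gets\frac1N\sum_jc^j$ \Comment{$\tau$ rounds}
\State Query $y=D(\bar x,v;\xi)-\ip{c^i}{v}$ and compute \Comment{$\tau$ rounds}
\State \quad $\hat m\gets\avg([y]_\beta w)$,\quad $\hat W\gets\avg([y]_\beta^2ww^\top)$
\State \quad $\hat G\gets\Pi_{\cB}\avg\bigl(\mathsf h_\beta(y)(C^{-1}vv^\top C^{-1}-C^{-1})\bigr)$
\State \quad $\hat U\gets\Pi_{\cB_+}(3\Tr[C\hat G]P-\hat W)$
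\For{$t\in\mathcal I_e$} \Comment{$\tau$ rounds}
\State Draw $M$ clients; obtain $K$ values $y=D(x_t,v;\xi)-\ip{c^i}{v}$ from each
\State $\beta_t\gets\beta\max\{1,\|x_t-\bar x\|\}$;\quad draw $\nu_t\sim\cN(0,\hat U/(KM))$
\State $g_t\gets A\bar c-\hat m+\frac1{KM}\sum[y]_{\beta_t}w+\nu_t$;\quad $x_{t+1}\gets x_t-\eta g_t$
\EndFor
\State $\hat H\gets\Pi_{\cB}\frac1\tau\sum_{t\in\mathcal I_e}D(x_t+\delta u',u;\xi)\,\frac{uu'^\top+u'u^\top}{2\delta}$ \Comment{$\tau$ rounds}
\State $\hat\Gamma\gets\diag(\hat G,\hat H)$;\quad $Z\gets\Pi_{\cZ_\Lambda}\bigl(Z-\theta\ip{\hat\Gamma}{Z}_+\hat\Gamma\bigr)$
\EndFor
\State \Return $\hat x$ drawn uniformly from $x_0,\dots,x_{S-1}$
\end{algorithmic}
\end{algorithm}

The control variates $c^i$ remove the heterogeneity (line 4). The server estimates the noise at the anchor $\bar x$ (line 7) and revisits the trajectory of the epoch to estimate its average curvature (line 14). It then makes one online gradient step on the law (line 15).

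Two further devices make this work under weak assumptions. The first handles heavy tails. With only two moments, the covariance cannot be learned at a uniform rate, and rare long steps invalidate a Taylor expansion. We therefore clip. The resulting bias can be far larger than the gradient, but it changes very slowly with $x$ because each sample function is smooth. Subtracting its value $\hat m$ at the anchor corrects it for the whole epoch.

The second device handles indefinite Hessians. An upper bound on the covariance of a step does not bound its inner product with such a Hessian. The added noise $\nu_t$ raises this covariance to approximately a multiple of $P$, so that the second-order loss depends on the curvature only through $\Tr[P\nabla^2f]$.

\subsection{Complexity}
With shared randomness, a client needs only the query point and the matrix $C$, and it uploads at most $K$ scalars. The matrix changes once per epoch. Sending it to all clients costs $O(Nn^2/\tau)$ numbers per round on average, which tends to zero as $R$ grows. Sampling costs $O(n^2)$ operations per query. The server stores the $N$ control variates and the iterates of one epoch, and solves one semidefinite projection problem per epoch.

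\subsection{Convergence Properties}
We use the four assumptions of~\cite{cai}.
\begin{assumption}\label{a1}
Every $F(\cdot;\xi)$ is $L$-smooth.
\end{assumption}
\begin{assumption}\label{a2}
$\E_{\xi\sim\mathcal D_i}\|\nabla F(x;\xi)-\nabla f^i(x)\|^2\le\sigma_l^2$ for all $i$ and $x$.
\end{assumption}
\begin{assumption}\label{a3}
$\|\nabla f^i(x)-\nabla f(x)\|\le\sigma_g$ for all $i$ and $x$.
\end{assumption}
\begin{assumption}\label{a4}
$f(x_0)-\inf f\le\Delta$ for some $\Delta\in(0,\infty)$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a4} hold, and let $\rho\in(0,1]$ and $\Phi>0$. There is a universal polynomial $R_0$ in
\begin{equation}\label{eq:list}
n,\ N,\ K,\ M,\ L,\ \sigma_l,\ \sigma_g,\ \Delta,\ 1/\Delta,\qquad 1/\rho,\ \Phi,\ 1/\Phi
\end{equation}
such that for $R\ge R_0$ the iterates of Algorithm~\ref{alg} satisfy
\[
\frac1S\sum_{t=0}^{S-1}\E\|\nabla f(x_t)\|^2\le\Bigl(5\Phi+\frac{2\Psi_\rho^2}{\Phi}\Bigr)\sqrt{\frac{\Delta}{RKM}} .
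\]
For $\Phi=\Psi_\rho$ the bound is $7\Psi_\rho\sqrt{\Delta/(RKM)}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. A grid search removes the inputs $\Phi$ and $\rho$.

\begin{corollary}\label{cor:free}
There are an absolute constant $c>0$ and an $R$-round method that is given only $x_0,n,N,K,M,R,L,\sigma_l,\Delta$ and has the following property. Under Assumptions~\ref{a1}--\ref{a4}, if $R$ exceeds a polynomial in the first nine quantities of \eqref{eq:list}, then for all $\rho\in[R^{-c},1]$,
\[
\E\|\nabla f(\hat x)\|^2=O\Bigl(\Psi_\rho\sqrt{\frac{\Delta\log R}{RKM}}\Bigr)
\]
with an absolute constant.
\end{corollary}

We next compare with algorithms that know the geometry. The lower bound allows $T$ fully adaptive queries at arbitrary pairs of points, so it covers all federated methods with $RKM=T$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $H,\Sigma\succ0$, $X=H\gm\Sigma$, $\Delta>0$ and $T\ge3$ satisfy
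\begin{equation}\label{eq:lbcond}
\frac\Delta TH\preceq\Sigma\preceq\frac{T\Delta}{n^2}H,\qquad c\Tr[X]\ge\|X\|\log^4T .
\end{equation}
For every randomized algorithm making $T$ queries, there is a problem satisfying Assumptions~\ref{a1}--\ref{a4} with $L=\|H\|$, $\sigma_g=0$, $\Sigma(x)\equiv\Sigma$ and $-H\preceq\nabla^2f\preceq H$, on which
\[
\E\|\nabla f(\hat x)\|^2\ge\frac{c\Tr[X]}{\log^5T}\sqrt{\frac\Delta T}.
\]
\end{theorem}

Only a polylogarithmic effective rank $\Tr[X]/\|X\|$ is required. Hence \eqref{eq:lbcond} is compatible with $T$ being any fixed power of $n$, as Theorem~\ref{thm:main} needs.

\section{Case Studies}
\subsection{Comparison with earlier bounds}
\paragraph{The worst case and the Hessian trace.}
The isotropic law in \eqref{eq:oracle} gives
\[
\Psi_\rho^2\le(\sigma_l^2+n\rho)\bigl(\sup_x\Tr[\nabla^2f(x)]+2n\rho\bigr).
\]
Thus the rate is governed at worst by the signed Hessian trace, which is at most the trace of any matrix dominating the Hessians. For $\rho\le\min\{L/2,\sigma_l^2/n\}$ we get $\Psi_\rho\le2\sqrt{nL}\,\sigma_l$. Theorem~\ref{thm:main} then gives $14\sqrt{nL\sigma_l^2\Delta/(RKM)}$, which is below \eqref{eq:source}.

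\paragraph{Rotating noise.}
All Hessians are at most $LI$, so
\[
\Psi_\rho\le\sqrt{L+2\rho}\,\bigl(\sup_x\Tr[\Sigma(x)^{1/2}]+n\sqrt\rho\bigr).
\]
If $\Sigma(x)$ has rank at most $r$ everywhere, then for small $\rho$ the rank $r$ replaces $n$, however the range of $\Sigma(x)$ moves.

For example, let $f$ be $1$-smooth and $F(x;\xi)=f(x)+\xi\sqrt{1+\|x\|^2}$, with $\xi$ uniform on $[-1,1]$. Then $\Sigma(x)=\frac13xx^\top/(1+\|x\|^2)$, and $\Psi_\rho=O(1)$ for $\rho=n^{-2}$. Every fixed law has $\Tr[C]\Tr[P]\ge n^2$, so with curvature $I$ its squared cost is
\[
\sup_x\Tr[C\Sigma(x)]\Tr[P]=\|C\|\Tr[P]/3\ge n/3 .
\]

\paragraph{Curvature without a good dominating matrix.}
Suppose $\|\nabla^2f\|_F\le1$, and let $\Sigma(x)\equiv\Sigma$ have eigenvalues $j^{-3/2}$ for $1\le j\le n$. Taking $A=I$ and $P=C^{-1}=\Sigma^{1/3}$ in \eqref{eq:oracle} gives $\Psi_\rho=O(\log^{3/4}n)$ for $\rho=n^{-2}$. The isotropic law has cost of order $n^{1/4}$ on this class. The least matrix dominating all its Hessians is $I$, and $\Tr[I\gm\Sigma]$ is also of order $n^{1/4}$.

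\subsection{Simultaneous near-optimality}
Let $\cH$ be a compact convex set of symmetric matrices with $0$ in its interior. Assume that $H\in\cH$ and $-H\preceq H'\preceq H$ imply $H'\in\cH$. Balls of unitarily invariant norms and symmetric order intervals are examples. For $\Sigma\succ0$, consider the problems with $\nabla^2f\in\cH$ and $\Sigma(x)\preceq\Sigma$, and put
\[
\Psi(\cH,\Sigma)=\sup\{\Tr[H\gm\Sigma]:H\in\cH,\ H\succ0\}.
\]
If $2\rho I\in\cH$ and $\rho I\preceq\Sigma$, then $(H+2\rho I)/2\in\cH$ for all $H\in\cH$, and so $\Psi_\rho\le2\Psi(\cH,\Sigma)$. Suppose that some $H$ attaining at least half of the supremum satisfies \eqref{eq:lbcond}. Beyond the polynomial threshold, Theorems~\ref{thm:main} and~\ref{thm:lower} then show that the minimax rate of the class is $\Psi(\cH,\Sigma)\sqrt{\Delta/T}$ up to logarithms. The single method of Corollary~\ref{cor:free} attains it on all such classes, without being given $\cH$ or $\Sigma$.

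\section{Related Work}
The basic analysis of Gaussian two-point methods is in~\cite{ghadimi,nesterov}, and FedZO~\cite{fedzo} carries it to the federated setting. Hessian traces replace the dimension in~\cite{yue,mezo,decomfl}. Akiyama~\cite{akiyama} shows that a pointwise trace-norm bound suffices for isotropic directions. HiSo~\cite{hiso} learns a diagonal preconditioner, and its rate rests on an assumption about the quality of that matrix. These results avoid our large threshold and remain preferable for short runs. Variance reduction gives a better exponent of $T$ when each sample can be evaluated at more than two points~\cite{spider}. This lies outside the query model of~\cite{cai} and of this paper.

Adapting the covariance to past iterates goes back to evolution strategies~\cite{cma,guided,asebo}. Perturbations shaped by the Hessian or the gradient are studied in~\cite{zhu,ma}. Our method borrows client control variates from SCAFFOLD~\cite{scaffold}, the anchor correction from SVRG~\cite{svrg}, and online gradient descent from Zinkevich~\cite{zinkevich}. In first-order optimization, online learning has been used to choose sampling weights~\cite{namkoong} and preconditioners~\cite{gao}.

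The lower bound uses the hidden-chain method of~\cite{carmon,arjevani} and coordinate flips as in~\cite{duchi}. Zhang et al.~\cite{zhang} and Xia and Yuan~\cite{xia} charge a factor of the dimension to each stage of a chain, and the latter also nest chains. Their bounds concern Lipschitz sample functions, with no prescribed noise covariance. Lower bounds in fixed dimension are known for exact first-order oracles~\cite{fixed1,fixed2}. We give a self-contained construction for our setting.

\section{Conclusion}
Under the assumptions of~\cite{cai}, a two-point federated method can learn enough along its trajectory to match the cost of the best local sampling law. The resulting rate is free of the heterogeneity and is nearly optimal on many classes at once. It remains open to obtain it after a moderate number of rounds and with nearly linear work per query.

\appendix
\section{Proof of Lemma~\ref{lem:known}}
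Let $X=H\gm G$, so that $XH^{-1}X=G$. For $Z\in\cZ$, the symmetry of $X$ and the Cauchy--Schwarz inequality give
\[
\Tr[X]=\Tr[XA]=\E\ip{H^{1/2}w}{H^{-1/2}Xv}\le\sqrt{\Tr[PH]\Tr[CG]} .
\]
The matrix $Y=H^{-1}X$ is similar to $H^{-1/2}XH^{-1/2}\succ0$. Hence the integral $C=2\int_0^\infty e^{-tY}e^{-tY^\top}dt$ converges, is positive definite, and solves $YC+CY^\top=2I$. Take $v\sim\cN(0,C)$ and $w=Yv$. Then $A=YC$ and $P=YCY^\top$, so this law lies in $\cZ$. Since $XY=Y^\top HY=G$, we get $\Tr[PH]=\Tr[CG]=\Tr[XA]=\Tr[X]$. \qed

\section{Proof of Lemma~\ref{lem:local}}
The sets $\cZ_\Lambda$ and $\cH_\rho(x)$ are compact and convex, and $\Tr[C\Sigma(x)]+\Tr[PH]$ is affine in each of $Z$ and $H$. By the minimax theorem it suffices to find a suitable $Z$ for each fixed $H$.

Suppose $H\succeq-\rho I$. Apply Lemma~\ref{lem:known} to $H'=H+2\rho I$ and $G'=\Sigma(x)+\rho I$. The balanced minimizer satisfies
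\[
\rho\Tr[Z]\le\Tr[CG']+\Tr[PH']=2\Tr[H'\gm G']\le\Tr[G']+\Tr[H']\le\rho\Lambda,
\]
where the second inequality compares with the isotropic law. So $Z\in\cZ_\Lambda$, and its value is at most $2\Tr[H'\gm G']\le2\Psi_\rho$. The same display proves $2\Psi_\rho\le\rho\Lambda$.

Otherwise some unit vector $z$ has $z^\top Hz<-\rho$. Take $C=A=I$ and $P=I+\rho^{-1}(nL+\sigma_l^2)zz^\top$. This law lies in $\cZ_\Lambda$ and its value is at most $0$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
In Appendices~\ref{app:main}--\ref{app:regret}, the symbols $\lesssim$ and $O(\cdot)$ hide universal polynomials in the quantities \eqref{eq:list}. They hide no dependence on $R$. We assume finitely many times that $\theta$ is below the reciprocal of such a polynomial, and these conditions define $R_0$. Note that $\eta=\theta^{16}\sqrt{\Delta KM}/\Phi$.

For $Z\in\cZ_\Lambda$ and a unit vector $z$ we have $1=(z^\top Az)^2\le(z^\top Cz)(z^\top Pz)$. Hence $\|C^{-1}\|\le\Lambda$, and all fixed moments of $v$, $w$ and $C^{-1}v$ are $O(1)$.

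Fix an epoch, with anchor $\bar x$ and law $Z$. To a query with data $(i,\xi,v,w)$ we attach the ideal value $y^0=\ip{\zeta(\bar x)}{v}$. With $\bar x$ and $Z$ held fixed, define
\begin{gather*}
m=\E[[y^0]_\beta w],\qquad W=\E[[y^0]_\beta^2ww^\top],\\
G=\E[\I\{|y^0|\le\beta\}\zeta(\bar x)\zeta(\bar x)^\top],\qquad U=3\Tr[CG]P-W .
\end{gather*}

\begin{lemma}\label{lem:clip}
We have $0\preceq G\preceq\Sigma(\bar x)$, $G,U\in\cB_+$, and
\[
G=\E\bigl[\mathsf h_\beta(y^0)(C^{-1}vv^\top C^{-1}-C^{-1})\bigr].
\]
Moreover, $\|\E[[y^0]_\beta w\mid i]\|\lesssim1/\beta$ for every client $i$.
\end{lemma}

We measure progress by $\phi(x)=\E f(x+\delta u)$ with $u\sim\cN(0,I)$. This function is $L$-smooth, and $\|\nabla\phi-\nabla f\|\le L\delta\sqrt n$. Also $\phi(x_0)-\inf\phi\le\Delta+nL\delta^2/2$. Gaussian integration by parts gives
\begin{equation}\label{eq:hess}
\nabla^2\phi(x)=\E\nabla^2f(x+\delta u)=\delta^{-1}\E[\nabla f(x+\delta u)u^\top],
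\end{equation}
so $\nabla^2\phi$ is $(L/\delta)$-Lipschitz. For epoch $e$ put $\bar H=\frac1\tau\sum_{t\in\mathcal I_e}\nabla^2\phi(x_t)\in\cB$.

Let $\E_t$ denote expectation given everything before descent step $t$. Define
\[
d_t=\|x_t-\bar x\|,\qquad b_t=\E_tg_t-A\nabla f(x_t),\qquad g_t^0=\frac1{KM}\sum[y^0]_\beta w+\nu_t,
\]
where the sum runs over the queries of step $t$. For a quantity $Y_t$ attached to a step or to its epoch, write $\av{Y}^2=\frac1S\sum_t\E\|Y_t\|^2$. Put
\begin{gather*}
\fG=\av{\nabla f(x_t)},\qquad \fD^2=\frac1E\sum_{e}\max_{0\le j\le\tau}\E\|x_{e\tau+j}-x_{e\tau}\|^2,\\
\fQ=1+\fG+\fD,\qquad q=1+\fG/\theta^8 .
\end{gather*}
These are finite, since by induction all iterates have finite second moments. Clearly $\av{d_t}\le\fD$ and $\av{\nabla f(\bar x)}\le\fG+L\fD$.

The next lemma bounds the estimation errors.
\begin{lemma}\label{lem:est}
Let $\varepsilon=\mu+\max_i\|c^i-\nabla f^i(\bar x)\|$. Then
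\begin{gather*}
\av\varepsilon+\av{\hat m-m}\lesssim\theta^{10}\fQ,\qquad \av{\hat G-G}+\av{\hat U-U}\lesssim\theta^4\fQ,\\
\av{\hat H-\bar H}\lesssim\theta\fQ .
\end{gather*}
\end{lemma}

The iterates stay near the anchor, and the corrected steps have little bias.
\begin{lemma}\label{lem:drift}
We have $\fD\lesssim\theta^4q$, $\fQ\lesssim q$, $\av{b_t}\lesssim\theta^{10}q$ and $\av{g_t-g_t^0}\lesssim\theta^4q$.
\end{lemma}

Finally, the learned laws achieve the local cost on average. A subscript $e$ marks the quantities of epoch $e$.
\begin{lemma}\label{lem:regret}
$\displaystyle\frac1E\sum_e\E\bigl[\Tr[C_eG_e]\Tr[P_e\bar H_e]\bigr]\le\Psi_\rho^2+O(\theta q)$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:main}]
Use the smoothness of $\phi$ to pass from $x_t-\eta g_t^0$ to $x_t-\eta g_t$, and expand $\phi(x_t-\eta g_t^0)$ to second order at $x_t$. This gives
\begin{equation}\label{eq:step}
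\begin{split}
\phi(x_{t+1})\le{}&\phi(x_t)-\eta\ip{\nabla\phi(x_t)}{g_t}+\frac{\eta^2}2\ip{g_t^0}{\nabla^2\phi(x_t)g_t^0}\\
&+\frac{L\eta^3}{6\delta}\|g_t^0\|^3+L\eta^2\|g_t^0\|\|g_t-g_t^0\|+\frac{L\eta^2}2\|g_t-g_t^0\|^2 .
\end{split}
\end{equation}
We divide by $\eta$, take expectations and average over $t$.

\emph{First-order term.} Since $A+A^\top=2I$,
\[
\E_t\ip{\nabla\phi(x_t)}{g_t}\ge\|\nabla f(x_t)\|^2-O\bigl(\delta\|\nabla f(x_t)\|+(\|\nabla f(x_t)\|+\delta)\|b_t\|\bigr).
\]
By Cauchy--Schwarz, Lemma~\ref{lem:drift} and $\fG\le\theta^8q$, the average is at least $\fG^2-O(\theta^{17}q^2)$.

\emph{Second-order term.} Given the selected clients, the summands of $g_t^0$ are independent. By Lemma~\ref{lem:clip}, each cross term has mean $O(\beta^{-2})$. Therefore
\[
\E_t[g_t^0g_t^{0\top}]=\frac{W+\hat U}{KM}+O(\beta^{-2})=\frac{3\Tr[CG]}{KM}P+O(\|\hat U-U\|+\beta^{-2}).
\]
The matrices $C,G,P$ are constant within an epoch. By Lemmas~\ref{lem:est}--\ref{lem:regret}, this term contributes at most $3\eta\Psi_\rho^2/(2KM)+O(\theta^{17}q)$.

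\emph{Remainder.} We have $\E_t\|g_t^0\|^2\lesssim1$. Since $|[y^0]_\beta|^3\le\beta|y^0|^2$, we also have $\E_t\|g_t^0\|^3\lesssim\beta$. So the second line of \eqref{eq:step} contributes
\[
O(\eta^2\beta/\delta+\eta\theta^4q^2)=O(\theta^{17}q^2).
\]

The values of $\phi$ telescope, and $S\ge R/4-\tau=(1-O(\theta^{12}))R/4$. Using $\theta^{17}q^2\le2\theta^{17}+2\theta\fG^2$ and the value of $\eta$, we obtain
\[
\fG^2\le\Bigl(4\Phi+\frac{3\Psi_\rho^2}{2\Phi}\Bigr)\sqrt{\frac\Delta{RKM}}+O(\theta^{17}+\theta\fG^2).
\]
Since $\theta^{17}\lesssim\theta\,\Phi\sqrt{\Delta/(RKM)}$, the theorem follows for small $\theta$. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:clip}}
The bounds $0\preceq G\preceq\Sigma(\bar x)$ are immediate. Condition on $\zeta=\zeta(\bar x)$, which is independent of $(v,w)$. Two Gaussian integrations by parts give
\[
\E_v[\mathsf h_\beta(y^0)(C^{-1}vv^\top C^{-1}-C^{-1})]=\E_v[\mathsf h_\beta''(y^0)]\,\zeta\zeta^\top .
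\]
As $\mathsf h_\beta''(y)=\I\{|y|\le\beta\}$ almost everywhere, the formula for $G$ follows.

Keep $\zeta$ fixed and let $z\in\R^n$. Write $y^0=s\gamma$ and $\ip zw=a\gamma+a'\gamma'$, where $\gamma,\gamma'$ are independent standard normal variables, $s^2=\zeta^\top C\zeta$ and $a^2+a'^2=z^\top Pz$. Integration by parts gives
\begin{gather*}
\E[\gamma^2[y^0]_\beta^2]=\E[[y^0]_\beta^2]+2\E[(y^0)^2\I\{|y^0|\le\beta\}]\le3\E[[y^0]_\beta^2],\\
\E[[y^0]_\beta^2]\le\E[y^0[y^0]_\beta]=s^2\Pr(|y^0|\le\beta).
\end{gather*}
Hence $\E[[y^0]_\beta^2\ip zw^2]\le3s^2\Pr(|y^0|\le\beta)\,z^\top Pz$. Averaging over $\zeta$ shows $U\succeq0$. Also $\Tr[U]\le3\Lambda^2\sigma_l^2$ and $\Tr[G]\le\sigma_l^2$, so $G,U\in\cB_+$.

The last claim follows from $\E[y^0w\mid i]=0$ and $|y-[y]_\beta|\le y^2/\beta$. \qed

\section{Proof of Lemma~\ref{lem:est}}
Condition on the start of an epoch. The summands of $c^j$ are i.i.d. By \eqref{eq:fd} and Assumptions~\ref{a2} and~\ref{a3}, they have mean $\nabla f^j(\bar x)+O(\mu)$ and second moment $O(1+\|\nabla f(\bar x)\|^2)$. Thus $\av\varepsilon\lesssim\mu+\fQ/\sqrt\tau\lesssim\theta^{10}\fQ$.

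Now condition also on the $c^j$. In line 5 we have $|y-y^0|\lesssim\varepsilon(1+\|v\|^2)$. The functions $[\cdot]_\beta$, $[\cdot]_\beta^2$ and $\mathsf h_\beta$ vanish at $0$ and have Lipschitz constants $1$, $2\beta$ and $\beta$. So replacing $y$ by $y^0$ changes the three averages in lines 6--7 by $O(\varepsilon)$, $O(\beta\varepsilon)$ and $O(\beta\varepsilon)$ in conditional $L^2$ norm.

After the replacement the summands are i.i.d., with means $m$, $W$, $G$ and $L^2$ norms $O(1)$, $O(\beta)$, $O(\beta)$. The projections do not increase the distances to $G$ and $U$, by Lemma~\ref{lem:clip}. This proves the bounds for $\hat m$, $\hat G$ and $\hat U$, because $\beta\theta^{10}=\theta^4$.

Given the trajectory of the epoch, the summands in line 14 are independent. By \eqref{eq:fd} and \eqref{eq:hess}, summand $t$ has mean $\nabla^2\phi(x_t)+O(\mu/\delta)$. Its $L^2$ norm is $O((1+\|\nabla f(x_t)\|)/\delta)$. Hence $\av{\hat H-\bar H}\lesssim(\mu+\fQ/\sqrt\tau)/\delta\lesssim\theta\fQ$. \qed

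\section{Proof of Lemma~\ref{lem:drift}}
For a query of step $t$ let $y'=\ip{\nabla F(x_t;\xi)-\nabla f^i(\bar x)}{v}$. Then $|y-y'|\lesssim\varepsilon(1+\|v\|^2)$. Assumption~\ref{a1} gives $|y'-y^0|\le Ld_t\|v\|$ for every sample.

Write $o_\beta(y)=y-[y]_\beta$. We have $m=-\E_t[o_\beta(y^0)w]$ and $\E_t[y'w]=A(\nabla f(x_t)-\nabla f(\bar x))$. Therefore
\begin{align*}
b_t={}&A(\bar c-\nabla f(\bar x))+(m-\hat m)+\E_t\bigl[([y]_{\beta_t}-[y']_{\beta_t})w\bigr]\\
&+\E_t\bigl[(o_\beta(y^0)-o_{\beta_t}(y'))w\bigr].
\end{align*}
The first line is $O(\varepsilon+\|\hat m-m\|)$. We claim that the second is $O(d_t/\beta)$. If $d_t\le1$, then $\beta_t=\beta$ and
\[
|o_\beta(y^0)-o_\beta(y')|\le|y^0-y'|\,\I\{\max(|y^0|,|y'|)>\beta\}\le Ld_t\|v\|\frac{|y^0|+|y'|}\beta ,
\]
which proves the claim. If $d_t>1$, we use $|o_\beta(y)|\le y^2/\beta$ for both terms and obtain $O(1/\beta+d_t^2/\beta_t)=O(d_t/\beta)$. By Lemma~\ref{lem:est},
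\begin{equation}\label{eq:bias}
\av{b_t}\lesssim\theta^{10}\fQ+\theta^6\fD .
\end{equation}

Next, $|[y]_{\beta_t}-[y^0]_\beta|\le|y-y^0|+d_t|y^0|$, since the two thresholds differ only when $d_t>1$. Also $\|\bar c\|\le\|\nabla f(\bar x)\|+\varepsilon$ and $\|m\|\lesssim1/\beta$. Hence
\begin{equation}\label{eq:diff}
\av{g_t-g_t^0}\lesssim\fG+\fD+\theta^6,\qquad \av{g_t}\lesssim\fQ .
\end{equation}

Split each displacement within an epoch into the sum of the conditional means and a martingale. Cauchy--Schwarz for the first part and orthogonality of increments for the second give
\[
\fD\lesssim\eta\tau\bigl(\fG+\av{b_t}\bigr)+\eta\sqrt\tau\,\av{g_t}\lesssim\theta^{-4}\fG+\theta^6+\theta^2\fD .
\]
For small $\theta$ the last term is absorbed on the left. So $\fD\lesssim\theta^4q$, and hence $\fQ\lesssim q$. Substituting into \eqref{eq:bias} and \eqref{eq:diff} proves the other two bounds. \qed

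\section{Proof of Lemma~\ref{lem:regret}}\label{app:regret}
Divide the epochs into consecutive windows of $J=\lceil\theta^{-2}\rceil$ epochs, the last possibly shorter. For small $\theta$ we have $J\le E$, so there are at most $2E/J$ windows. Let $x^\circ$ be the first anchor of a window, and let $Z^*$ be the law that Lemma~\ref{lem:local} gives at $x^\circ$. For an epoch of this window put $\Gamma_e=\diag(G_e,\bar H_e)$ and
\[
\omega_e=\|\hat\Gamma_e-\Gamma_e\|+\|\bar x_e-x^\circ\|+\frac1\tau\sum_{t\in\mathcal I_e}d_t+\delta .
\]
By Cauchy--Schwarz, $\av{\bar x-x^\circ}\le J\fD$. Lemmas~\ref{lem:est} and~\ref{lem:drift} then give $\av\omega\lesssim\theta q$. The three numbered inequalities below hold on every sample path.

We first bound the loss of $Z^*$. At every point $z$ where the Hessian exists,
\[
\Tr[C^*\Sigma(x^\circ)]+\Tr[P^*\nabla^2f(z)]\le2\Psi_\rho+O(\|z-x^\circ\|).
\]
For $\|z-x^\circ\|\le\rho$ this is Lemma~\ref{lem:local}. Otherwise it holds because the left side is $O(1)$ and $1\le\|z-x^\circ\|/\rho$. Average it over $z=x_t+\delta u$ and $t\in\mathcal I_e$, using \eqref{eq:hess}. We have $G_e\preceq\Sigma(\bar x_e)$, and $\Sigma(\cdot)$ is $4L\sigma_l$-Lipschitz because $\zeta(\cdot)$ is $2L$-Lipschitz. It follows that $\ip{\hat\Gamma_e}{Z^*}_+\le2\Psi_\rho+O(\omega_e)$. The left side is $O(1)$, so
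\begin{equation}\label{eq:r1}
\ip{\hat\Gamma_e}{Z^*}_+^2\le4\Psi_\rho^2+O(\omega_e).
\end{equation}

Line 15 is a projected gradient step on the convex function $\ell_e(Z)=\frac12\ip{\hat\Gamma_e}Z_+^2$, whose gradient is $O(1)$ on $\cZ_\Lambda$. Convexity and nonexpansiveness of the projection give
\begin{equation}\label{eq:r2}
\ell_e(Z_e)-\ell_e(Z^*)\le\frac{\|Z_e-Z^*\|_F^2-\|Z_{e+1}-Z^*\|_F^2}{2\theta}+O(\theta).
\end{equation}
Over a window, the right side sums to $O(1/\theta+J\theta)=O(J\theta)$.

Finally, $ab\le\frac14(a+b)_+^2$ for $a\ge0$ and all real $b$. Since $\Tr[C_eG_e]\ge0$,
\begin{equation}\label{eq:r3}
\Tr[C_eG_e]\Tr[P_e\bar H_e]\le\tfrac14\ip{\Gamma_e}{Z_e}_+^2\le\tfrac14\ip{\hat\Gamma_e}{Z_e}_+^2+O(\omega_e).
\end{equation}
Combine \eqref{eq:r1}--\eqref{eq:r3}, sum over the windows, and take expectations. \qed

\section{Proof of Corollary~\ref{cor:free}}
By monotonicity it suffices to treat $\rho=R^{-c}$. We know that $\rho\le\Psi_\rho\le\rho\Lambda$. Consider the $p=O(\log R)$ values $\Phi_j=2^j\rho$ with $0\le j\le\lceil\log_2\Lambda\rceil$. For each of them, run Algorithm~\ref{alg} from $x_0$ for $R'=\lfloor R/(2p)\rfloor$ rounds, and call the output $\hat x_j$.

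The quantities $1/\rho$ and $1/\Phi_j$ are at most $R^c$, and $\Phi_j\le2(3n+nL+\sigma_l^2)$. So for a small absolute $c$ and polynomially large $R$, Theorem~\ref{thm:main} applies to every run and gives $\E\|\nabla f(\hat x_j)\|^2\le1$. Some index $j^*$ has $\Psi_\rho\le\Phi_{j^*}\le2\Psi_\rho$, and for it the bound is at most $12\Psi_\rho\sqrt{\Delta/(R'KM)}$.

Estimate each $\nabla f(\hat x_j)$ by averaging $D(\hat x_j,u;\xi)u$ over $R'$ further rounds, with $\mu\le R'^{-1/2}$. Return the point $\hat x$ whose estimate is shortest. If $e_j$ is the norm of the $j$-th estimation error, then
\[
\|\nabla f(\hat x)\|^2\le2\|\nabla f(\hat x_{j^*})\|^2+8\sum_je_j^2 .
\]
As in Lemma~\ref{lem:est}, $\E e_j^2$ is at most $1/R'$ times a polynomial in $n,L,\sigma_l,\sigma_g$. For $c\le1/4$ and polynomially large $R$, the expected sum is below $\rho\sqrt{\Delta/(R'KM)}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
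In the last two appendices the notation is local, all hidden constants are absolute, and $x_0=0$. We reduce to the following isotropic statement.

\begin{lemma}\label{lem:iso}
Let $T\ge3$, let $k$ be at least a large absolute multiple of $\log^2T$, and let $s,\Delta>0$ satisfy $1\le T\Delta/(ks)^2\le T^2$. For every algorithm making $T$ queries there are $s'>0$ and a $1$-smooth $f_1:\R^k\to\R$ with $f_1(0)-\inf f_1\le\Delta$ such that the following holds. With the samples
\[
F_1(x;\xi)=f_1(x)+\ip{\xi_1}x+\xi_0,\qquad(\xi_1,\xi_0)\sim\cN(0,\diag(s^2I,s'^2)),
\]
the output satisfies $\E\|\nabla f_1(\hat x)\|^2=\Omega\bigl(ks\sqrt{\Delta/T}/\log^3T\bigr)$.
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:lower}]
Put $Y=X^{-1/2}HX^{-1/2}$. Then $X^{-1/2}\Sigma X^{-1/2}=Y^{-1}$, and $Y^{-2}$ is similar to $H^{-1}\Sigma$. By \eqref{eq:lbcond}, the eigenvalues of $Y$ lie between $n/\sqrt{T\Delta}$ and $\sqrt{T/\Delta}$. In particular $n\le T$.

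Group these eigenvalues into $O(\log T)$ intervals $[d,2d)$, with $d$ in the same range. For one group, the compression of $X$ to the corresponding invariant subspace has trace $\Omega(\Tr[X]/\log T)$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of this compression. Since $\sum_{j\le n}1/j=O(\log T)$, some $k$ satisfies
\[
k\lambda_k=\Omega(\Tr[X]/\log^2T).
\]
As $\lambda_k\le\|X\|$, condition \eqref{eq:lbcond} gives $k=\Omega(c^{-1}\log^2T)$.

Let the columns of $Q\in\R^{n\times k}$ be the top $k$ orthonormal eigenvectors of the compression. Put $B=\sqrt d\,Q^\top X^{1/2}$ and $s^2=1/(2d^2)$. From $dQQ^\top\preceq Y$ and $QQ^\top/(2d)\preceq Y^{-1}$ we get
\[
B^\top B\preceq H,\qquad s^2B^\top B\preceq\Sigma,\qquad BB^\top\succeq d\lambda_kI .
\]
Also $T\Delta/(ks)^2$ lies in $[2n^2/k^2,2T^2/k^2]\subset[1,T^2]$.

Give every client the samples $F(x)=F_1(Bx;\xi)+\ip{\xi_2}x$, where the vector $\xi_2\sim\cN(0,\Sigma-s^2B^\top B)$ is independent of $\xi$. This problem has the stated properties, and $\|\nabla f(x)\|^2\ge d\lambda_k\|\nabla f_1(Bx)\|^2$. An algorithm for $F$ yields an algorithm for $F_1$, which simulates $\xi_2$ and outputs $B\hat x$. Lemma~\ref{lem:iso} gives
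\[
\E\|\nabla f(\hat x)\|^2=\Omega\bigl(k\lambda_k\sqrt{\Delta/T}/\log^3T\bigr),
\]
as required. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:iso}}
Let $h$ be the least integer with $2^h\ge c_0\sqrt{T\Delta}/(ks)$, where $c_0\ge2$ is a large constant. Then $1\le h=O(\log T)$. Put $m=\lfloor k/(2h+2)\rfloor$. By the assumption on $k$, we may take $m$ to exceed any fixed multiple of $h+\log T$. We build a normalized function $\bar f$ with noise level $s_0$, and rescale at the end.

\paragraph{Construction.}
Take a complete binary tree with leaves at level $0$ and root at level $h$. Number its nodes $1,\dots,J$ in post-order: left subtree, right subtree, then the node. For each level reserve two blocks of $m$ coordinates, one shared by all left children and one by all right children. The root counts as a left child, and different blocks are disjoint. Write $x_{[j]}$ for the block of node $j$. Give each node an independent uniform key $u_j\in\{\pm m^{-1/2}\}^m$.

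Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a node $j$ at level $\ell$ put
\[
r_j=\|2^{-\ell/2}x_{[j]}-u_j\|,\quad\alpha_j=\chi(4r_j),\quad\gamma_j=\chi(16r_j),\quad\psi_j=e^{-r_j^2/2}.
\]
For a leaf let $V_j=\psi_j$. For a node with left child $a$ and right child $b$ let
\[
V_j=(1-\alpha_j)\bigl(V_a+\gamma_aV_b+\gamma_a\gamma_b2^\ell\psi_j\bigr)+\alpha_j(\ell+\psi_j)2^\ell .
\]
By induction, $0\le V_j\le(\ell+1)2^\ell$. Let $\mathcal K$ be the convex set on which each block of level $\ell$ has norm at most $2^{\ell/2}$ and all unused coordinates vanish. With $\varrho$ a large constant multiple of $h2^h$, define
\[
\bar f(x)=\tfrac12\dist(x,\mathcal K)^2-\chi(\|x\|/\varrho)V_J(x).
\]
Then $\bar f(0)-\inf\bar f\le(h+1)2^h$.

We say that $x$ \emph{hits} $j$ if $r_j<1/2$. A hit requires the signs of $x_{[j]}$ and $u_j$ to agree in more than $3m/4$ places. By Hoeffding's inequality, a fixed point hits $j$ with probability at most $e^{-m/8}$.

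\paragraph{Smoothness.}
Consider an internal node $j$ at level $\ell$. Where $r_a>1/8$ we have $\gamma_a=0$. Where $r_a<1/4$ we have $V_a=(\ell-1+\psi_a)2^{\ell-1}$. These two open sets cover $\R^k$. On each of them, $V_j=pV_i+p'$ for a single child $i$ and a function $0\le p\le1$. For $\nu=1,2$, the $\nu$-th derivatives of $p$ and $p'$ have norms $O(2^{-\nu\ell/2})$ and $O(\ell2^{\ell-\nu\ell/2})$.

So level $\ell$ adds $O(\ell2^{\ell/2})$ to the gradient bound, which gives $\|\nabla V_j\|=O((\ell+1)2^{\ell/2})$. It then adds $O(\ell)$ to the Hessian bound, which gives $\|\nabla^2V_J\|=O(h^2)$. The cutoff adds $O(1)$ to both bounds, and the distance term is $1$-smooth. Thus $\bar f$ is $L_0$-smooth, where $L_0\ge h^2$ is a constant multiple of $h^2$.

\paragraph{A small gradient requires hitting the root.}
We show that $\|\nabla\bar f(x)\|=\Omega(1)$ if $x$ does not hit $J$. For $\|x\|\ge\varrho$, the gradient has norm at least $\dist(x,\mathcal K)-O(h2^{h/2})\ge1$. So let $\|x\|<\varrho$.

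Call a node \emph{open} if $r_j>1/16$. Walk down from the root, which is open. Stop at a node of level $\ell$ if it has no open child or if $\alpha_j\ge2^{-\ell/2}$. Otherwise move to its leftmost open child. Let $j$ be the final node and $\ell$ its level.

Each earlier node $i$ of the walk has $\alpha_i<1$, so $r_i>1/4$ and $\gamma_i=0$ near $x$. Whenever the walk turns right, the left sibling $a$ has $\gamma_a=1$ at $x$, and near $x$ the function $V_a$ depends only on $x_{[a]}$. The subtree of the sibling of $j$ does not use the block $x_{[j]}$. Consequently, when only $x_{[j]}$ varies, $V_J$ changes locally only through $V_j$ and $\gamma_j$. The coefficient of $\gamma_j$ is nonnegative. That of $V_j$ is a product over the earlier nodes,
\[
\pi=\prod_i(1-\alpha_i)\ge\prod_{\nu\ge1}(1-2^{-\nu/2})=\Omega(1).
\]

For a leaf, $\partial V_j/\partial r_j=-r_j\psi_j$. For an internal node, $\alpha_j$ is nonincreasing in $r_j$, and the first bracket in the definition of $V_j$ is at most $(\ell+\psi_j)2^\ell$. By the stopping rule,
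\[
\frac{\partial V_j}{\partial r_j}\le-\bigl(\alpha_j+(1-\alpha_j)\gamma_a\gamma_b\bigr)2^\ell r_j\psi_j\le-2^{\ell/2}r_j\psi_j .
\]
Differentiate $\bar f$ in the unit direction of $x_{[j]}-2^{\ell/2}u_j$. The term $-V_J$ contributes at least $\pi r_j\psi_j$. The point $2^{\ell/2}u_j$ lies in the ball that defines $\mathcal K$ in this block, so the distance term contributes at least $(r_j-2)_+^2/r_j$. The sum is $\Omega(1)$, uniformly over $r_j>1/16$.

\paragraph{Keys are revealed in order.}
Let $f^{(j)}$ be obtained from $\bar f$ by replacing $\alpha_i$ and $\gamma_i$ with $0$ for all $i\ge j$. It agrees with $\bar f$ at every point that hits no node $i\ge j$.

The function $f^{(j)}$ does not depend on $u_i$ for $i>j$. Indeed, such a key can enter only through $\psi_i$. If $i$ is internal, then $\psi_i$ is multiplied by $\alpha_i$ or by $\gamma_{i-1}$. If $i$ is a leaf, it is the first node in the subtree of a right child whose sibling is $i-1$, and that subtree is multiplied by $\gamma_{i-1}$. All these factors have been set to zero.

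Fix the internal randomness of the algorithm, and treat its output as a last, unanswered query. Consider a modified oracle with a counter $j$, initially $1$. If one of the two queried points hits $j$, the counter increases by one. The oracle then answers with $f^{(j)}$, for the current $j$, in place of $\bar f$.

Call a run \emph{bad} if some query hits a node beyond the value of the counter before that query. While the counter is below $i$, the history does not depend on $u_i$. Hence
\[
\Pr(\text{bad})\le2(T+1)Je^{-m/8}\le1/4 .
\]
In a run that is not bad, the modified and true oracles give the same answers under the same noise. In such a run the output can hit the root only if the counter has passed every leaf.

\paragraph{Each leaf is slow to pass.}
Let $j$ be a leaf. Condition on the earlier keys and on the history at the moment the counter reaches $j$. The key $u=u_j$ is still uniform. It enters $f^{(j)}$ only through the term $-p(x)\psi_j(x)$, where $p$ is the product of the cutoff and at most one factor $\gamma_a$ per level. Thus $0\le p\le1$, $\|\nabla p\|=O(1)$, and $p=0$ for $\|x\|\ge2\varrho$.

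Let $\delta_i(x)$ be the change in $f^{(j)}(x)$ when coordinate $i$ of $u$ is flipped. Fix $x$ and a unit vector $z$. As a function of $u\in\R^m$, the directional derivative $\Theta(u)=\partial_z(p\psi_j)(x)$ has gradient and Hessian of norm $O(1)$. Taylor's formula gives
\[
\sum_i(\partial_z\delta_i(x))^2\le\sum_i\Bigl(\frac{2|\partial_i\Theta(u)|}{\sqrt m}+O\Bigl(\frac1m\Bigr)\Bigr)^2=O\Bigl(\frac1m\Bigr).
\]
For a query $(x,x')$ put $z=(x-x')/\|x-x'\|$ and $\lambda_i=(\delta_i(x)-\delta_i(x'))/\|x-x'\|$. Set both to zero if $x=x'$. Integrating along the segment shows $\sum_i\lambda_i^2=O(1/m)$.

If both points have norm above $2\varrho$, a flip does not affect the answer. Otherwise we may assume $\|x\|\le2\varrho$. A flip then has the same effect on both returned values as shifting $\xi_1$ by $\lambda_iz$ and $\xi_0$ by $\delta_i(x)-\lambda_i\ip zx=O(\varrho)$. Let $\xi_0$ have standard deviation $\varrho ms_0$. Then the Kullback--Leibler divergences of one answer, summed over the $m$ flips, total $O(1/(ms_0^2))$.

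Put $T_0=\lfloor c_1m^2s_0^2\rfloor$ for a small constant $c_1$. Call the leaf \emph{fast} if the counter reaches it and leaves it after at most $T_0$ answers from $f^{(j)}$. Consider the experiment in which the next $T_0$ answers, or all remaining ones if fewer, come from $f^{(j)}$ regardless of hits. It agrees with the modified oracle until the counter moves. Let $Y$ be these answers, $\mathbb P_u$ their law, and $u^{\oplus i}$ the flipped key. Independence of the coordinates of $u$, convexity of the divergence and the chain rule bound the mutual information by
\[
\mathrm I(u;Y)\le\sum_i\mathrm I(u^{(i)};Y\mid u^{(-i)})\le\sum_i\E_u\mathrm{KL}(\mathbb P_u\|\mathbb P_{u^{\oplus i}})=O\Bigl(\frac{T_0}{ms_0^2}\Bigr)\le\frac m{128}.
\]
The answers $Y$ determine a list of at most $2(T+1)$ queried points, including those of the query that follows them. If the leaf is fast, one of these points hits $j$. For a key independent of $Y$, this has probability at most $2(T+1)e^{-m/8}\le e^{-m/16}$. Fano's inequality gives
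\[
\Pr(j\text{ is fast})\le\frac{m/128+\ln2}{m/16}\le\frac14 .
\]

By Markov's inequality, with probability at least $1/2$ fewer than half of the $2^h$ leaves are fast. Passing all leaves then takes more than $c_12^{h-1}m^2s_0^2$ answers. So if
\begin{equation}\label{eq:budget}
T\le c_12^{h-1}m^2s_0^2,
\end{equation}
the output under the true oracle misses the root with probability at least $1/4$. Averaging over the internal randomness and then fixing suitable keys gives $\E\|\nabla\bar f(\hat x)\|^2=\Omega(1)$.

\paragraph{Scaling.}
Let $\kappa^2=\Delta/(L_0(h+1)2^h)$ and $f_1(x)=L_0\kappa^2\bar f(x/(L_0\kappa))$. This function is $1$-smooth, has gap at most $\Delta$, and has gradient $\kappa\nabla\bar f$. The noise level $s$ corresponds to $s_0=s/\kappa$. Since $m^2L_0=\Omega(k^2)$,
\[
2^hm^2s_0^2=\Omega(4^hk^2s^2/\Delta)=\Omega(c_0^2T),
\]
so \eqref{eq:budget} holds for large $c_0$. Finally, $\kappa^2=\Omega(ks\sqrt{\Delta/T}/\log^3T)$ by the choice of $h$. \qed

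\end{document}
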